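# Near-Optimal Ranking by Irrevocable Insertion in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items arrive in uniformly random order. Each is compared with its predecessors and must be inserted at once into a ranking whose existing order can never be revised. The comparisons form an arbitrary tournament on $n$ items, and the goal is to contradict as few of them as possible. The best guarantee known for this problem is that of QuickSort, whose expected cost is at most three times the offline optimum OPT. We give an algorithm with expected cost $(1+\varepsilon)\mathrm{OPT}+O(n\varepsilon^{-2}\log^3(1/\varepsilon))$, running in polynomial time for each fixed $\varepsilon$, and prove that an additive term of order $n\varepsilon^{-2}$ is necessary. Consequently, the minimax regret over tournaments with $\mathrm{OPT}\le L$ is $\min\{L,L^{2/3}n^{1/3}\}$, up to a factor of order $\log(2+L/n)$. We also show that the competitive ratio can be brought strictly below $3$ with no additive term. The main tool is a small-loss generalization bound: however a random sample has been ranked, inserting a fresh item costs little more than an average sampled item already pays.

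## 1 Introduction

Suppose that you maintain a public leaderboard of machine learning models. Each new submission is compared head-to-head with the models already listed and is then given a place among them. Three features of this task make it difficult.

1. **Published orders are final.** A newcomer may go anywhere in the list, but its arrival must not reverse the order of two earlier entries. An early mistake persists, and it can force mistakes on many later items.

2. **Comparisons need not be consistent.** Majority votes, match results and learned preference functions all produce cycles. We assume no noise model and no true ranking.

3. **Errors are measured against the best ranking in hindsight.** When comparisons are informative, the best ranking contradicts only a small fraction of them. An additive guarantee of $\varepsilon n^2$ then says little, and we want one that scales with the optimal cost OPT.

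This is the online feedback arc set problem on tournaments, introduced by Mathieu and Vladu [17]. Under adversarial arrivals, its competitive ratio grows linearly with $n$. Under random arrivals, the QuickSort algorithm of Ailon, Charikar and Newman [2] can be run online and has ratio $3$. To our knowledge this bound has not been improved, although the offline problem has an approximation scheme [14]. How much of the factor $3$ is the price of irrevocability?

We determine this price at every level of inconsistency, up to one logarithm. We first prove that insertion costs generalize from a random sample to a fresh item, for arbitrary data-dependent rankings (Section 4.1). From this we derive an online algorithm whose cost is $(1+\varepsilon)\mathrm{OPT}$ plus a term linear in $n$, together with a nearly matching lower bound (Section 4.2). The linear term dominates on nearly consistent tournaments, so we also give an algorithm that beats the ratio $3$ on all tournaments (Section 4.3). Section 5 discusses what remains open, and Section 6 contains the proofs.

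## 2 Related work

We group earlier work into results on the problem and sources of our techniques.

### 2.1 Ranking from inconsistent comparisons

**Offline ranking.** Converting a preference function into a ranking is a basic step in learning to rank [10, 3]. Sorting by number of wins is a $5$-approximation [11], and QuickSort is a $3$-approximation [2]. Kenyon-Mathieu and Schudy [14] give a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$, which we use as a subroutine. Ailon, Begleiter and Ezra [1] obtain relative-error guarantees from few actively chosen comparisons, with the freedom to revise the ranking.

**Online ranking.** The closest work is [17]. Chen et al. [9] obtain a constant competitive ratio when a uniform sample of the items is available in advance. In secretary ranking [6], comparisons are consistent, but each item must be assigned an absolute position. With $n$ positions this costs $\Theta(n^{3/2})$ inversions even though $\mathrm{OPT}=0$, so no multiplicative guarantee is possible there.

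**Improving on pivoting.** Behnezhad et al. [8] beat the ratio $3$ of the pivot algorithm for correlation clustering by repairing its tight cases. Section 4.3 has the same aim, with a different repair.

### 2.2 Insertion, sampling and generalization

**Errors in repeated insertion.** Wang and Pananjady [20] analyze lists built by inserting items at erroneous relative ranks. The telescoping argument in the proof of their Theorem 1 shows that such errors add up without compounding. We use it in Lemma 1.

**Additive approximation.** Rankings within $\varepsilon n^2$ of optimal can be found by sampling [4]. For dense max-cut, Mathieu and Schudy [16] show that a good seed followed by greedy choices in random order gives additive error $\varepsilon n^2$. Our first algorithm follows this pattern, but needs an analysis with relative error.

**Generalization bounds.** The proof of Theorem 1 combines subsampling in the manner of Maurey [18], chained PAC-Bayesian and information bounds [7, 5], and a paired supersample [19]. Its prior is defined through inversion tables [15].

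## 3 Online ranking: Setup and intuition

Let $T$ be a tournament on a set $V$ of $n$ items, and write $x\prec y$ if $y$ beats $x$. A ranking lists items from worst to best. A pair with $x\prec y$ is an *upset* if $y$ is listed before $x$. The *cost* of a ranking is its number of upsets, and OPT is the minimum cost of a ranking of $V$.

The items arrive in a uniformly random order $v_1,\dots,v_n$ and are identified only by their arrival times. The algorithm knows $n$. At time $t$ it sees the comparisons between $v_t$ and all earlier items, and inserts $v_t$ into its list. A list of $t$ items has $t+1$ *gaps*, numbered $0,\dots,t$.

Our algorithms combine three insertion rules.

**QuickSort insertion** routes the new item down a binary search tree of the earlier items, using the comparisons in $T$. In random order this is randomized QuickSort, so its expected cost is at most $3\,\mathrm{OPT}$ [2]. The constant is tight. If only the comparison between the two extreme items of a transitive tournament is reversed, then $\mathrm{OPT}=1$ and the expected cost is $3(n-2)/n$.

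**Counting insertion** puts the new item in gap $g$, where $g$ is the number of earlier items that it beats. This rule also loses a constant factor, but the harm it does to later items is easy to bound.

**Greedy insertion** puts the new item $v$ in a *best gap* of the list $\pi$, meaning one that creates the fewest upsets. We denote this number of upsets by $\phi(v,\pi)$.

Greedy insertion should preserve the quality of a list. If a fraction $R$ of the pairs in a list of $t$ items are upsets, then an average listed item belongs to about $Rt$ upsets. If a fresh item behaves like a listed one, it can be inserted at about that cost, and the fraction of upsets does not grow. The obstacle is overfitting: the list was chosen from $t!$ candidates after seeing only $t$ items.

## 4 Theoretical results

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\omega:=\mathrm{OPT}/\binom n2$.

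### 4.1 Insertion costs generalize

Our first result bounds the overfitting.

**Theorem 1.** *Let $2\le t<n$, and let $S$ be a uniformly random $t$-subset of $V$. Let $\pi$ be a ranking of $S$ that depends on $S$ in an arbitrary, possibly randomized, way. Given $(S,\pi)$, let $v$ be uniform on $V\setminus S$. Define*
$$R=\frac{\mathbb E\,\mathrm{cost}(\pi)}{\binom t2},\qquad G=\frac{\mathbb E\,\phi(v,\pi)}{t},\qquad b=\min\{t,n-t\},\qquad \Lambda=\log^3\big(2+t(R+\omega)\big).$$
*Then*
$$G\le R+C\sqrt{\frac{R\Lambda}{b}}+\frac{C\Lambda}{b}.$$

We prove this in Section 6.2. The leading error term shrinks with $R$. The logarithm involves only the number of upsets per item, which keeps factors of $\log n$ out of the next theorem.

### 4.2 An algorithm with near-optimal regret

Theorem 1 suggests ranking an initial sample almost optimally and then continuing greedily. The sample, however, has already been published in some other order. We therefore maintain a private *shadow list* and translate its insertions to the published list.

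> **Algorithm 1.** Input: $\varepsilon$. Set $m=\lceil\varepsilon n\rceil$.
>
> 1. Publish the set $P$ of the first $m$ arrivals by counting insertion. Call this list $\alpha$.
> 2. Compute a ranking $\lambda_m$ of $P$ whose cost is at most $1+\varepsilon$ times the minimum [14].
> 3. For $m<t\le n-m$, obtain $\lambda_t$ by inserting $v_t$ in a best gap of $\lambda_{t-1}$.
> 4. For $t>n-m$, obtain $\lambda_t$ by inserting $v_t$ in a best gap of $\lambda_{n-m}$, after any items already added to that gap.
>
> At each time $t>m$, publish $\lambda_t$ with its $j$th member of $P$ replaced by the $j$th item of $\alpha$, for every $j$.

Each published list extends the previous one, so this is a valid online algorithm. It takes $O(n^2)$ time apart from Step 2.

**Theorem 2.** *There is a universal constant $\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$ and every tournament on $n\ge\varepsilon^{-2}$ items, Algorithm 1 satisfies*
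$$\mathbb E\,\mathrm{cost}\le(1+C\varepsilon)\,\mathrm{OPT}+\frac{Cn\log^3(1/\varepsilon)}{\varepsilon^2}.$$

The proof is in Section 6.3. For $n<\varepsilon^{-2}$, every algorithm satisfies this bound.

To state the lower bound, let $\mathrm{Reg}(n,L)$ be the infimum, over randomized online algorithms, of the largest value of $\mathbb E\,\mathrm{cost}-\mathrm{OPT}$ on $n$-item tournaments with $\mathrm{OPT}\le L$.

**Theorem 3.** *There is a universal constant $L_0$ such that, whenever $L_0\le L\le n^2$,*
$$\mathrm{Reg}(n,L)\ge c\min\{L,\;L^{2/3}n^{1/3}\}.$$

The proof is in Section 6.4. Taking $L$ to be a small multiple of $n/\varepsilon^3$ shows that, for small $\varepsilon$, a guarantee of the form $(1+\varepsilon)\mathrm{OPT}+An$ for all $n$ requires $A\ge c/\varepsilon^2$. The two theorems combine as follows.

**Corollary 1.** *For $L_0\le L\le n^2$,*
$$c\;\le\;\frac{\mathrm{Reg}(n,L)}{\min\{L,\;L^{2/3}n^{1/3}\}}\;\le\;C\log(2+L/n).$$

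For the upper bound, use QuickSort when $L/n$ is below a sufficiently large constant. Otherwise apply Theorem 2 with $\varepsilon=(n/L)^{1/3}\log(L/n)$.

### 4.3 The ratio 3 is not optimal

Theorem 2 does not improve on QuickSort when $\mathrm{OPT}=O(n)$. To cover this case, we show that QuickSort approaches the ratio $3$ only when most inconsistent comparisons join distant items. A small sample of witnesses can detect and correct such comparisons.

> **Algorithm 2.** Input: $\delta$, the reciprocal of an integer at least $2$.
>
> 1. Draw $n$ independent labels. Each says *anchor* with probability $\delta$ and, independently, *witness* with probability $\delta^2$. Assign the labels to arrival times so that the anchors come first, then the remaining witnesses, and then the other, *ordinary*, items.
> 2. Rank the anchors by counting insertion. Call this list $\alpha$.
> 3. Define a tournament $T'$ as follows. For $x\prec y$, let $F$ count the witnesses $w$ with $x\prec w\prec y$, and let $O$ count those with $y\prec w\prec x$. Reverse the comparison if $O\ge(1+F)/\delta$.
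> 4. Send each non-anchor $v$ to gap $g(v)$ of $\alpha$, where $g(v)$ is the number of anchors that it beats. Count wins in $T$ if $v$ is a witness, and in $T'$ otherwise. Within each gap, use QuickSort insertion with the comparisons of $T$.

The entries of $T'$ needed for an ordinary item can be computed when that item arrives.

**Theorem 4.** *There are universal constants $\delta,\theta>0$ such that running Algorithm 2 with probability $\theta$, and QuickSort insertion otherwise, gives*
$$\mathbb E\,\mathrm{cost}\le(3-\theta/2)\,\mathrm{OPT}$$
*on every tournament.*

We prove this in Section 6.5.

## 5 Discussion

In random order, the relative price of irrevocability vanishes as the number of unavoidable upsets per item grows. One offline computation on a small initial sample, followed by greedy insertion, attains nearly the best possible rate.

**Limitations and open problems.** We have not determined the exact competitive ratio without an additive term, and the improvement in Theorem 4 is very small. We do not know whether the logarithm in Corollary 1 is needed. Both algorithms use the value of $n$, and the tuning in Corollary 1 uses $L$. Algorithm 1 also reads a quadratic number of comparisons, and it would be useful to obtain the same regret from a near-linear number.

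## 6 Proofs

### 6.1 Notation and preliminaries

Fix an optimal ranking $\sigma$, and let $\sigma(v)$ be the position of $v$ in it. The words *above*, *below* and *between* refer to $\sigma$ and are strict. A pair is *bad* if it is an upset of $\sigma$, and *good* otherwise. Let $\deg(v)$ be the number of bad pairs containing $v$, so that $\sum_v\deg(v)=2\,\mathrm{OPT}$. Let $r_P(v)$ be the number of members of $P$ below $v$.

For a ranking $\pi$ of a subset of $V$, let $d(\pi,\sigma)$ count the pairs of that subset that $\pi$ and $\sigma$ order differently. Each such pair is an upset of exactly one of the two rankings.

Two sampling facts, Lemmas 2 and 3, are stated and proved in Appendix A. Both algorithms rely on the following bound for counting insertion.

**Lemma 1.** *Let $P$ be the first $m$ arrivals, ranked by counting insertion into a list $\alpha$. Let $\pi$ be any random ranking of $V$ that extends $\alpha$, and let $g(v)$ be the gap of $\alpha$ in which it places $v\notin P$. Then the expected number of upsets of $\pi$ that involve an item of $P$ is at most*
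$$\frac{Cm}{n}\,\mathrm{OPT}+\mathbb E\sum_{v\notin P}|g(v)-r_P(v)|.$$

*Proof.* Let $a^t$ be the vector of $\sigma$-values of the list at time $t\le m$. Let $\rho^t$ be its increasing rearrangement, and put $\Psi_t=\|a^t-\rho^t\|_1$.

We telescope as in [20]. Suppose that $v_t$ enters gap $g$. Inserting the value $\sigma(v_t)$ at coordinate $g+1$ of both $a^{t-1}$ and $\rho^{t-1}$ preserves their distance. The first vector becomes $a^t$. The second differs from $\rho^t$ by a cyclic shift of one increasing block, whose extreme values are $\sigma(v_t)$ and $\rho^t_{g+1}$. Hence
$$\Psi_t\le\Psi_{t-1}+2\,|\rho^t_{g+1}-\sigma(v_t)|.$$

Let $b^+$ and $b^-$ count the earlier items above and below $v_t$ that form bad pairs with it. Then $g$ equals the number of earlier items below $v_t$, plus $b^+-b^-$. So $|\rho^t_{g+1}-\sigma(v_t)|$ is at most the number of items that $v_t$ reaches in the sense of Lemma 2. Given $v_t$, this has mean at most $4\deg(v_t)$. Therefore $\mathbb E\Psi_m\le16(m/n)\mathrm{OPT}$.

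The number of inversions of a permutation is at most its total displacement [12], so $d(\alpha,\sigma)\le\Psi_m$.

Now let $v\notin P$. If $v$ were placed in gap $r_P(v)$, it would be ordered against $\sigma$ with the $j$th item of $\alpha$ exactly when $\sigma(v)$ lies between $a_j^m$ and $\rho_j^m$. Summed over $v$ and $j$, this gives at most $\Psi_m$ disagreements. Moving $v$ to gap $g(v)$ adds at most $|g(v)-r_P(v)|$ more.

Finally, every upset is a bad pair or a disagreement with $\sigma$, and the expected number of bad pairs meeting $P$ is at most $2(m/n)\mathrm{OPT}$. ∎

### 6.2 Proof of Theorem 1

**Step 1: Construct a chain of subsamples.** Given $(S,\pi)$, enumerate $S$ uniformly at random. For $0\le i\le I:=\lfloor\log_2t\rfloor$, let $W_i$ consist of the first $w_i=\lfloor t/2^i\rfloor$ items of the enumeration.

Put $k=\min\{\lceil t/2\rceil,n-t\}\ge b/2$. Let $u_1,\dots,u_k$ be the last $k$ items of the enumeration; they lie outside $W_1$. Let $u_1',\dots,u_k'$ be drawn uniformly without replacement from $V\setminus S$.

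For $x\notin W_i$, define
$$f_i(x)=\frac{\phi(x,\pi|_{W_i})}{w_i},\qquad h_i(x)=f_i(x)-f_{i+1}(x)\quad(i<I).$$
We have $f_I=0$ because $w_I=1$, and $\mathbb Ef_0(u_j')=G$.

Placing $u'_j$ at its best gap in $\pi$ shows that $\mathbb Ef_i(u_j')\le G$. Placing $u_j$ at its own position in $\pi$ shows that $\mathbb Ef_i(u_j)\le R$ for $i\ge1$. Since $w_{i+1}\ge w_i/3$, Lemma 3, applied conditionally on $\pi$, $W_i$ and the item being inserted, gives
$$\mathbb Eh_i(u_j')^2\le\frac{CG}{w_i}\quad(i\ge0),\qquad \mathbb Eh_i(u_j)^2\le\frac{CR}{w_i}\quad(i\ge1).\tag{1}$$
Telescoping, and using (1) for $i=0$, we obtain
$$G-R\le C\sqrt{G/t}+\sum_{i=1}^{I-1}\mathbb E\big[h_i(u_1')-h_i(u_1)\big].\tag{2}$$

**Step 2: Symmetrize one level.** Fix $1\le i<I$. Let $\mathcal F$ be generated by the sets $W_1,\dots,W_I$ and the unordered pairs $\{u_j,u_j'\}$, $j\le k$. Call the lower item of the $j$th pair $x_j$ and the higher one $y_j$. Set $\xi_j=1$ if $u_j'=x_j$, and $\xi_j=-1$ otherwise.

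The enumeration of $S$ followed by $u_1',\dots,u_k'$ is a uniformly random sequence of distinct items. Hence, given $\mathcal F$, the $\xi_j$ are independent uniform signs.

For a ranking $\tau$ of $W_i$, let $a_j(\tau)$ be $h_i(x_j)-h_i(y_j)$, computed with $\tau$ in place of $\pi|_{W_i}$. The function $a_j(\cdot)$ is determined by $\mathcal F$. Let $Q$ be positive weights on these rankings, determined by $\mathcal F$, with total mass at most one. For every $\beta>0$, the inequality $\cosh z\le e^{z^2/2}$ gives
$$\mathbb E\sum_\tau Q(\tau)\exp\Big(\beta\sum_j\xi_ja_j(\tau)-\frac{\beta^2}2\sum_ja_j(\tau)^2\Big)\le1.$$

Keep only the term $\hat\tau=\pi|_{W_i}$, apply Jensen's inequality, and optimize over $\beta$. With $H_i=\mathbb E\log(1/Q(\hat\tau))$, this yields
$$\mathbb E\sum_j\xi_ja_j(\hat\tau)\le\Big(2H_i\,\mathbb E\sum_ja_j(\hat\tau)^2\Big)^{1/2}.$$
Since $\xi_ja_j(\hat\tau)=h_i(u_j')-h_i(u_j)$, the bounds (1) imply
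$$\mathbb E\big[h_i(u_1')-h_i(u_1)\big]\le C\sqrt{\frac{G+R}{b}}\,\sqrt{\frac{H_i}{w_i}}.\tag{3}$$

**Step 3: Choose the prior.** For each item of $W_i$, record how many items above it are listed before it in $\tau$. This inversion table determines $\tau$, and its entries sum to $d(\tau,\sigma)$.

Let $Q(\tau)$ be the probability of this table when its entries are independent geometric variables on $\{0,1,\dots\}$ with mean
$$\mu_i=2^{-i}\kappa,\qquad\text{where }\kappa=2+t(R+\omega).$$
Then $\log(1/Q(\tau))=w_i\log(1+\mu_i)+d(\tau,\sigma)\log(1+1/\mu_i)$. Moreover, $\mathbb E\,d(\hat\tau,\sigma)\le(R+\omega)\binom{w_i}2\le w_i\mu_i$. Hence
$$H_i/w_i\le\log(1+\mu_i)+\mu_i\log(1+1/\mu_i).$$

For the $O(\log\kappa)$ levels with $\mu_i\ge1$, the right side is $O(\log\kappa)$. For the other levels it is at most $2\sqrt{\mu_i}$, which decays geometrically. Thus $\sum_i\sqrt{H_i/w_i}\le C\sqrt\Lambda$.

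Combining this with (2) and (3) gives $G-R\le C\sqrt{(G+R)\Lambda/b}$. Solving this quadratic inequality for $G-R$ proves the theorem. ∎

### 6.3 Proof of Theorem 2

Take $\varepsilon_0\le1/8$, so that $2\le m\le2\varepsilon n\le n/4$. Write $\ell=\log^3(1/\varepsilon)$.

**Step 1: The greedy phase.** For $m\le t\le n-m$, let $R_t,G_t,b_t,\Lambda_t$ be the quantities of Theorem 1 for the list $\lambda_t$. Put $U=\omega+\max_tR_t$. Steps 2 and 3 of the algorithm give
$$R_m\le(1+\varepsilon)\omega,\qquad R_{t+1}-R_t=\frac{2(G_t-R_t)}{t+1}\quad(m\le t<n-m).\tag{4}$$

For all $z\ge0$ we have $\log^3(2+z)\le C(\ell+\varepsilon^4z)$. This is clear for $z\le\varepsilon^{-8}$, and for larger $z$ it follows from $\log^3(2+z)\le C\sqrt z$. Since $b_t\ge m\ge\varepsilon t$, we get $\Lambda_t/b_t\le C(\ell/b_t+\varepsilon^3U)$. Theorem 1 now yields
$$G_t-R_t\le C\Big(\sqrt{U\ell/b_t}+\varepsilon^{3/2}U+\ell/b_t\Big).\tag{5}$$

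Summing over $m\le t\le n-m$, and splitting the range at $n/2$, we have
$$\sum_t\frac1{t\sqrt{b_t}}\le\frac C{\sqrt m},\qquad\sum_t\frac1t\le C\log\frac1\varepsilon,\qquad\sum_t\frac1{tb_t}\le\frac Cm.$$
Substitute (5) into (4), and use $\sqrt{U\ell/m}\le\varepsilon U+\ell/(\varepsilon m)$. For every $t$ in the range,
$$R_t\le(1+\varepsilon)\omega+C\varepsilon U+\frac{C\ell}{\varepsilon^2n}.$$
If $\varepsilon_0$ is small enough, maximizing over $t$ gives $U\le C(\omega+\ell/(\varepsilon^2n))$. Consequently,
$$R_{n-m}\le(1+C\varepsilon)\omega+\frac{C\ell}{\varepsilon^2n},\qquad G_{n-m}\le C\Big(\omega+\frac{\ell}{\varepsilon^2n}\Big).\tag{6}$$

**Step 2: The last $m$ items.** Let $Z$ be the last $m$ arrivals and $S=V\setminus Z$. By (6), the expected number of upsets of $\lambda_n$ between $S$ and $Z$ is
$$m(n-m)G_{n-m}\le C(\varepsilon\,\mathrm{OPT}+n\ell/\varepsilon).\tag{7}$$

For $v\in Z$, let $D_v$ be the absolute difference between the number of its gap in $\lambda_{n-m}$ and $r_S(v)$. This is at most the number of items of $S$ whose order with $v$ differs in $\lambda_n$ and $\sigma$. Hence $\mathbb E\sum_{v\in Z}D_v$ also obeys the bound (7).

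If $\lambda_n$ orders $v,v'\in Z$ against $\sigma$, then at most $D_v+D_{v'}$ items of $S$ lie between them. Charge the pair to the endpoint with the larger value of $D$.

Consider the $\sigma$-intervals that start just above $v$, including the empty one. Let $Y_v^+$ be the largest excess of $Z$-items over $S$-items in such an interval, and define $Y_v^-$ symmetrically. Then $v$ is charged at most $4D_v+Y_v^++Y_v^-$ times.

Given $v\in Z$, the rest of $Z$ is a uniform subset of density at most $1/4$. By Hoeffding's inequality for sampling without replacement [13], an interval of length $j$ has positive excess with probability at most $e^{-j/8}$. So the conditional mean of $Y_v^\pm$ is at most $\sum_jje^{-j/8}\le C$.

The expected number of bad pairs inside $Z$ is at most $4\varepsilon^2\mathrm{OPT}$. Adding these contributions to (6) and (7),
$$\mathbb E\,\mathrm{cost}(\lambda_n)\le(1+C\varepsilon)\mathrm{OPT}+Cn\ell/\varepsilon^2.\tag{8}$$

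**Step 3: The published list.** The published list agrees with $\lambda_n$ on $V\setminus P$. It places $v\notin P$ in gap $g(v)$ of $\alpha$, where $g(v)$ is the number of members of $P$ before $v$ in $\lambda_n$. Therefore $\sum_{v\notin P}|g(v)-r_P(v)|$ is at most the number of upsets of $\lambda_n$ between $P$ and $V\setminus P$, plus the number of bad pairs between these sets.

By Lemma 1, the expected published cost is at most $\mathbb E\,\mathrm{cost}(\lambda_n)+C\varepsilon\,\mathrm{OPT}$. Together with (8), this proves the theorem. ∎

### 6.4 Proof of Theorem 3

We construct a random block of $k$ items on which every algorithm has expected regret at least $ck^{5/3}$, provided $k$ is at least a constant $k_0$. We then concatenate blocks.

**Step 1: Construct a block.** Each item independently receives a type in $\mathbb Z/3\mathbb Z$ and an independent uniform value in $[0,1]$. Type $a$ loses to type $a+1$. Within a type, the smaller value loses.

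Let $\Delta=k^{-1/3}/30$. Under $\mathbb P_j$, type $j$ has probability $1/3+2\Delta$ and each other type has probability $1/3-\Delta$. The block is drawn from $\mathbb P_j$ for a uniformly random $j$. Under the reference law $\mathbb P_*$, types are uniform.

Let $t=3\lfloor k^{2/3}/3\rfloor$. The Kullback–Leibler divergence of $\mathbb P_j$ from $\mathbb P_*$ is at most $18\Delta^2$ per item. By Pinsker's inequality, their total variation distance on the first $t$ items is at most $3\Delta\sqrt t\le0.1$.

**Step 2: The algorithm commits before it can identify $j$.** Divide the first $t$ arrivals into consecutive triples. Mark a triple if it contains all three types and all its values lie in $[1/3,2/3]$. Under $\mathbb P_*$, each triple is marked independently with probability $2/243$. For large $k$, the number $M$ of marked triples is at least $t/400$ with probability at least $0.9$.

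Let $M_j$ count the marked triples that contain an upset involving type $j$. This number is fixed by time $t$. Each marked triple is a cycle and so contains an upset, which involves two of the three types. Hence $M_j+M_{j'}\ge M$ for $j\ne j'$, and at least two indices satisfy $M_j\ge M/2$.

It follows that some $j$ has $\mathbb P_*(M_j\ge t/800)\ge0.6$, and therefore $\mathbb P_j(M_j\ge t/800)\ge0.5$.

Let $n_a$ be the number of items of type $a$. Since $\Delta k/\sqrt k\to\infty$, for large $k$ the following hold together with $\mathbb P_j$-probability at least $0.4$:

- $M_j\ge t/800$.
- $n_j\ge n_a+\Delta k$ for both $a\neq j$.
- Every type has at least $k/10$ values below $1/3$ and at least $k/10$ values above $2/3$.

**Step 3: Every continuation is expensive.** Work on this event. In the final list, let $p_a$ be the fraction of upsets among pairs of types $a$ and $a+1$, and let $J$ be the number of upsets within types.

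Every triple with three different types contains an upset, so $p_0+p_1+p_2\ge1$. Listing the types in the order $j-1,j,j+1$, each sorted by value, shows that $\mathrm{OPT}\le n_{j-1}n_{j+1}$. Also, $n_jn_{j\pm1}\ge n_{j-1}n_{j+1}+\Delta k^2/5$. Thus
$$\mathrm{cost}-\mathrm{OPT}\ge\frac{\Delta k^2}5(p_{j-1}+p_j)+J.$$
If $p_{j-1}+p_j\ge1/400$, this is at least $ck^{5/3}$.

Otherwise, consider an upset involving type $j$ in a marked triple. It consists of an item $x$ of type $a\in\{j-1,j\}$ listed after an item $y$ of type $a+1$. If at least $k/20$ items of type $a$ followed $x$, and at least $k/20$ items of type $a+1$ preceded $y$, then we would have $p_a\ge1/400$. So one of these two conditions fails.

The values of $x$ and $y$ lie in $[1/3,2/3]$, so the item for which the condition fails belongs to at least $k/20$ upsets within its own type. The triples are disjoint, and hence
$$J\ge\frac12\cdot\frac t{800}\cdot\frac k{20}\ge ck^{5/3}.$$
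Regret is never negative and $j$ is chosen with probability $1/3$, so the expected regret on the block is at least $ck^{5/3}$.

**Step 4: Concatenate blocks.** Let $L_0=k_0^2$, and set
$$k=\max\{k_0,\lfloor L/n\rfloor\},\qquad h=\big\lfloor\min\{n/k,\;L/k^2\}\big\rfloor\ge1.$$
Take $h$ independent blocks and $n-hk$ singleton blocks. Decide comparisons across blocks by a fixed order of the blocks. Then OPT is the sum of the block optima, and it is at most $hk^2\le L$.

Restricted to one block, any algorithm is a randomized online algorithm for that block, because the other blocks and the interleaving of arrivals can be simulated independently. The expected regret is therefore at least
$$chk^{5/3}\ge c\min\{L,L^{2/3}n^{1/3}\}.$$
Some tournament in the support attains this bound. ∎

### 6.5 Proof of Theorem 4

If $\mathrm{OPT}=0$, neither algorithm creates an upset, so assume $\mathrm{OPT}>0$.

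Let $K=\delta^{-4}$. The *length* of a pair $\{x,y\}$ is $|\sigma(x)-\sigma(y)|$. Let $s_y$ count the bad pairs containing $y$ that have length at most $K\deg(y)$, and put $N=\sum_ys_y$. Call a bad pair *long* if it is counted at neither endpoint. At most $N$ bad pairs are not long.

We prove the following two bounds, with $C_1\ge1$ independent of $\delta$:
$$\mathbb E\,\mathrm{cost}(\text{QuickSort})\le3\,\mathrm{OPT}-\frac{N^2}{64K\,\mathrm{OPT}},\tag{9}$$
$$\mathbb E\,\mathrm{cost}(\text{Algorithm 2})\le\mathrm{OPT}+C_1(N+\delta\,\mathrm{OPT}).\tag{10}$$

To deduce the theorem, fix $\delta\le1/C_1$, and let $\theta=1/(64KC_1^2)$ and $z=N/\mathrm{OPT}$. The ratio of the mixture is at most
$$3-\theta+\theta C_1z-\frac{z^2}{128K}\le3-\theta+32KC_1^2\theta^2=3-\frac\theta2.$$

**Step 1: Bound the cost of QuickSort.** We refine the triangle accounting of [2]. For a cyclic triple $\Gamma$, let $p_\Gamma$ be the probability that one of its items is the pivot of a recursive call containing all three. Each of the three is that pivot with probability $p_\Gamma/3$, and the other two then form an upset. All upsets arise in this way, so the expected cost is $\sum_\Gamma p_\Gamma$.

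A cyclic triple contains one or two bad pairs. For a bad pair $e$ and $i\in\{1,2\}$, let $p_e^{(i)}$ be the probability that $e$ is separated by a pivot completing a cyclic triple with $i$ bad pairs. Then
$$\sum_\Gamma p_\Gamma=\sum_{e\text{ bad}}\Big(3p_e^{(1)}+\tfrac32p_e^{(2)}\Big)\le3\,\mathrm{OPT}-\tfrac32\sum_{e\text{ bad}}\big(1-p_e^{(1)}\big).\tag{11}$$
Call $e$ *irregular* unless it is separated by a pivot that lies between its endpoints and forms good pairs with both. The probability that $e$ is irregular is $1-p_e^{(1)}$.

Fix $y$ with $s_y>0$. On one side of $y$ there are $s\ge s_y/2$ partners from the pairs counted by $s_y$. They lie, together with $y$, in a $\sigma$-interval $I$ with $|I|\le2K\deg(y)$.

Condition on all arrivals before the first arrival from $I$. That next arrival is uniform on $I$. Suppose that $j$ of the $s$ partners are still in the same recursive call as $y$. The other $s-j$ pairs were separated by pivots outside $I$, so they are irregular.

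If one of the $j$ remaining partners arrives next, it becomes the pivot, and its own pair with $y$ is irregular. Moreover, $y$ either beats all these partners or loses to all of them. So among any two of them, one would as pivot separate $y$ from the other, and that separation is irregular.

The conditional expected number of irregular pairs containing $y$ is therefore at least
$$s-j+\frac{j+\binom j2}{|I|}\ge\frac{s^2}{2|I|}\ge\frac{s_y^2}{16K\deg(y)}.$$
Sum over $y$, counting each pair at most twice. By Cauchy–Schwarz, $\sum_e(1-p_e^{(1)})\ge N^2/(64K\,\mathrm{OPT})$. With (11), this proves (9).

**Step 2: Bound the errors of $T'$.** In Algorithm 2, the anchor set $P$ and the witness set $A$ are independent Bernoulli subsets of $V$, with rates $\delta$ and $q=\delta^2$. Given these sets, each of the three groups of items arrives in uniformly random order.

For a fixed pair, $F\sim\mathrm{Bin}(f,q)$ and $O\sim\mathrm{Bin}(o,q)$ are independent, where $f$ and $o$ count the corresponding items in all of $V$. Let $j$ be the length of the pair, and let $D$ be the larger degree of its endpoints.

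*Long bad pairs.* An item between the endpoints is counted by $o$ unless it forms a bad pair with one of them. Every item counted by $f$ forms such a bad pair. So $o\ge(K-2)D$ and $f\le2D$. By the inequalities of Chebyshev and Markov, the pair remains unreversed with probability at most
$$\mathbb P\Big(O<\frac{qo}2\Big)+\mathbb P\Big(\frac{1+F}\delta>\frac{qo}2\Big)\le\frac4{qo}+\frac{2(1+qf)}{\delta qo}\le C\delta.$$

*Good pairs.* Call a good pair *crowded* if one of its endpoints $y$ belongs to at least $j/4$ bad pairs of length at most $j$. In that case $j\le4\deg(y)\le K\deg(y)$, and hence $j\le4s_y$. There are thus at most $8N$ crowded pairs.

Any other good pair has $f+1\ge j/2$ and $o\le2D$. Reversing it requires $O(O-1)\ge(F+1)(F+2)/(4\delta^2)$. The binomial distribution satisfies
$$\mathbb E[O(O-1)]\le q^2o^2,\qquad\mathbb E\frac1{(F+1)(F+2)}\le\frac1{q^2(f+1)^2}.$$
So the pair is reversed with probability at most $\min\{1,(8\delta D/j)^2\}$. Charge it to its endpoint of larger degree. Summing over $j$ on both sides, an item $y$ receives expected charge at most $32\delta\deg(y)$.

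Altogether, $T'$ disagrees with $\sigma$ on at most $C(N+\delta\,\mathrm{OPT})$ pairs in expectation.

Let $B_v$ be the set of items whose comparison with $v$ disagrees with $\sigma$, where the comparison is read in $T$ if $v\in A$ and in $T'$ otherwise. These sets depend only on $A$, and
$$\mathbb E\sum_v|B_v|\le C(N+\delta\,\mathrm{OPT}).\tag{12}$$

**Step 3: Bound the effect of wrong gaps.** For $v\notin P$, let $b_v^+$ and $b_v^-$ count the members of $B_v\cap P$ above and below $v$. Then $g(v)-r_P(v)=b_v^+-b_v^-$. Apply Lemma 1 conditionally on $|P|$. With (12), the expected number of upsets involving anchors is at most $C(N+\delta\,\mathrm{OPT})$.

Call a non-anchor $v$ *displaced* if $g(v)\ne r_P(v)$. Call two non-anchors $v,w$, with $v$ below $w$, an *exposed* pair if $g(v)\ge g(w)$ and at least one of them is displaced.

For an exposed pair, the number of anchors between $v$ and $w$ is
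$$r_P(w)-r_P(v)\le b_v^++b_w^-.$$
The right side is positive. Otherwise $g(v)\le r_P(v)\le r_P(w)\le g(w)\le g(v)$, and neither item is displaced. So the number of anchors between them is less than $3\max\{b_v^+,b_w^-\}$, and one of the two items reaches the other in the sense of Lemma 2.

Apply that lemma to each $v$ and $B_v$, conditionally on $A$, on $v\notin P$ and on $|P|$. By (12), the expected number of exposed pairs is at most $C(N+\delta\,\mathrm{OPT})$.

**Step 4: Bound the remaining upsets.** Within each gap of $\alpha$, the witnesses arrive first and divide the gap into *cells*. Given the anchors, the witnesses and their arrival order, the cell of each ordinary item is determined. Each cell is then sorted by randomized QuickSort. So the expected cost inside cells is at most three times the expected number of bad pairs inside cells.

A bad pair inside a cell is either exposed or has no anchor between its endpoints. The expected number of bad pairs of the second kind is at most
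$$N+(1-\delta)^K\,\mathrm{OPT}\le N+\delta\,\mathrm{OPT}.$$

Now consider upsets between non-anchors that are not two ordinary items of one cell. At most OPT of them are bad, and the exposed ones were counted in Step 3.

Any other such upset consists of two undisplaced items in the same gap that were separated, against $\sigma$, by a third item serving as a witness pivot. That witness forms a bad pair with one of the two, say $v$, and no anchor lies between $v$ and the other. Since $A$ and $P$ are independent, the expected number of these upsets is at most
$$\sum_v\delta^2\deg(v)\cdot2\sum_{j\ge1}(1-\delta)^{j-1}=4\delta\,\mathrm{OPT}.$$
Adding the contributions of Steps 3 and 4 proves (10). ∎

## References

[1] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.

[2] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 2008.

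[3] N. Ailon and M. Mohri. Preference-based learning to rank. *Machine Learning*, 2010.

[4] S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

[5] A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[6] S. Assadi, E. Balkanski and R. Paes Leme. Secretary ranking with minimal inversions. *NeurIPS*, 2019.

[7] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[8] S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari and W. Ma. Correlation clustering beyond the pivot algorithm. *ICML*, 2025.

[9] Q. Chen, S. Im, B. Moseley, C. Xu and R. Zhang. Sampling for beyond-worst-case online ranking. *AAAI*, 2024.

[10] W. Cohen, R. Schapire and Y. Singer. Learning to order things. *JAIR*, 1999.

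[11] D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.

[12] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 1977.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *STOC*, 2007.

[15] D. Knuth. *The Art of Computer Programming*, Volume 3, Section 5.1.1. Addison-Wesley, 1998.

[16] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. *SODA*, 2008.

[17] C. Mathieu and A. Vladu. Online ranking for tournament graphs. *WA
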